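# Well-Conditioned Affine Coupling Flows: Depth Bounds without Padding

Claude

*Autonomous unpublished manuscript*

**Abstract.** Affine coupling flows are universal approximators, but the known constructions for non-Gaussian targets have nearly singular Jacobians or no bound on their depth. We show that these flows can simulate any regular continuous normalizing flow in the same dimension, with at most one velocity evaluation per layer and essentially the same Lipschitz bound. For a strongly log-concave target with condition number $\kappa$, polynomial depth gives Kullback–Leibler error $\epsilon$. Every subnetwork has condition number at most $(1+O(\epsilon))\sqrt\kappa$ on a prescribed cube, which is optimal. If the error is measured per dimension and a small set of inputs is exempt from the conditioning bound, the depth is polylogarithmic in the dimension. We also prove that well-conditioned simulation requires depth polynomial in $1/\epsilon$.

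## 1 Introduction

Affine coupling flows such as RealNVP and Glow [7, 14] are a standard class of generative models. Each layer rescales and shifts some coordinates by amounts computed from the others, so its inverse and its Jacobian determinant are explicit. Continuous normalizing flows [5, 18] place no such restriction on the architecture, but sampling and likelihood evaluation then require solving an ODE.

It is natural to ask how much expressive power the restriction costs. Coupling flows are universal [11, 15, 23], but the proofs use maps whose Jacobians degenerate as the error decreases. Such maps are hard to train and to invert numerically [4]. This led Koehler, Mehta and Risteski [15] and Lee, Pabbaraju, Sevekari and Risteski [17] to ask which distributions *well-conditioned* coupling flows can approximate.

The closest answer is that of [17], which treats smooth, strongly log-concave targets. It pads the data with $d$ extra Gaussian coordinates, controls a Wasserstein distance rather than the likelihood, and does not bound the depth. We remove all three limitations. We make four contributions.

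1. We write a smoothed version of an arbitrary velocity field as the expectation of a random field whose Euler steps are affine coupling layers, up to a rotation.
2. We use this to simulate continuous normalizing flows, with control of the likelihood and of every subnetwork's Jacobian (Theorem 1).
3. For the targets of [17], we obtain unpadded flows of polynomial depth with small Kullback–Leibler (KL) error (Theorem 2). For a fixed error per dimension, polylogarithmic depth gives the same conditioning on most inputs.
4. We show that the resulting condition number $\sqrt\kappa$ is optimal (Proposition 1), and that the simulation theorem must depend polynomially on the accuracy (Theorem 3).

### 1.1 Structure of Paper

Section 2 defines the models and reviews earlier work. Section 3 gives the construction, Section 4 states the guarantees, and Section 5 discusses their limits. The longer proofs are in Appendix A.

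### 1.2 Notation

Throughout, $d\ge2$, the data distribution is $\mu$, and $\gamma$ is the standard Gaussian density. The density of $N(0,\omega^2\boldsymbol I)$ is $\gamma_\omega$. We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$. The Jacobian of $T$ is $\nabla T$, and $Q_r=[-r,r]^d$. Positive constants $C,c$ may change from line to line and are absolute unless stated otherwise.

## 2 Background

Sections 2.1 and 2.2 introduce the two kinds of flow that we compare. Section 2.3 describes earlier results and the tools we borrow.

### 2.1 Affine Coupling Flows

An *affine coupling layer* with mask $\emptyset\ne I\subsetneq[d]$ is a map
$$(x_{I^c},x_I)\mapsto\big(x_{I^c},\ \mathsf s(x_{I^c})\odot x_I+\mathsf t(x_{I^c})\big),$$
where $\mathsf s>0$ and $\mathsf t$ are $C^1$. A *coupling flow* of depth $L$ is a composition $T=T_L\circ\dots\circ T_1$ of such layers. As in [17], the mask may vary between layers. No other layers are allowed, so rotations count toward the depth.

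We let $T$ map data to latent variables. Its model density is
$$p_T(x)=\gamma(T(x))\det\nabla T(x).$$

**Definition 1.** A coupling flow is *$\lambda$-conditioned at $x$* if, for all $k\le l$, the Jacobian of $T_l\circ\dots\circ T_k$ at $T_{k-1}\circ\dots\circ T_1(x)$ has all its singular values in $[1/\lambda,\lambda]$.

Every subnetwork then has condition number at most $\lambda^2$. We ask for this on bounded sets because a layer with nonconstant $\mathsf s$ has an unbounded Jacobian on $\mathbb R^d$.

### 2.2 Continuous Normalizing Flows

A velocity field $F_t$, $t\in[0,1]$, defines maps $\Phi_t$ by $\partial_t\Phi_t=F_t\circ\Phi_t$ and $\Phi_0=\mathrm{id}$. With $\Phi=\Phi_1$, the model density satisfies
$$\log p_\Phi(x)=\log\gamma(\Phi(x))+\int_0^1\operatorname{div}F_t(\Phi_t(x))\,dt.\tag{1}$$
If $\|\nabla F_t\|\le\ell(t)$ and $\Lambda=\int_0^1\ell$, Grönwall's inequality places the singular values of $\nabla\Phi$ in $[e^{-\Lambda},e^\Lambda]$. We will match this bound with coupling layers.

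### 2.3 Review of Related Work

Huang, Dinh and Courville [11] prove universality with padding. Teshima et al. [23] prove $L^p$ and weak universality for couplings combined with linear maps. Koehler et al. [15] show that three ill-conditioned layers suffice in Wasserstein distance. Lyu et al. [19] approximate diffeomorphisms together with their derivatives, using zero padding.

For well-conditioned flows, Lee et al. [17] approximate underdamped Langevin dynamics, with the padding serving as momentum. Draxler et al. [9] give an unpadded construction that avoids degenerate layers. It converges in the sense that the improvement available from one further block tends to zero, which is not known to imply KL convergence. The rates in [8] concern only the covariance part of the loss. We know of no earlier polynomial depth bound for well-conditioned coupling flows on the class of [17].

Several of our tools are classical. Building general vector fields from shears and "overshears" is the basis of Andersén–Lempert theory [1]. Lemma 1 is a real integral formula of this kind, derived from plane waves [12]. Selecting a random block and dividing the step by its selection probability is used in coordinate Langevin methods [6], and with a changing basis in [20]. Obtaining a network by sampling an integral representation goes back to Maurey and Barron [3]. We also use the heat-flow transport of Kim and Milman [13, 21], Paeth's factorization of rotations [22], and entropy counting in the style of Vitushkin and Kolmogorov [16].

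## 3 The Random Coupling Construction

A coupling layer cannot move a coordinate by a nonlinear function of that same coordinate. Section 3.1 overcomes this, on average, inside a small block of coordinates. Section 3.2 treats many blocks at once.

### 3.1 Averaging Coupling Fields

Fix $m\ge2$ and $\omega>0$. For a unit vector $e\in\mathbb R^m$, let $\boldsymbol P_e=\boldsymbol I-ee^T$, and define
$$q(u)=(2\pi)^{-m}\int_{\mathbb R^m}\exp(-\omega^2\|k\|^2/2)\cos(u\|k\|)\,dk,$$
$$\boldsymbol K_e(w)=\frac1{m-1}\boldsymbol P_e\Big(m\,q(e^Tw)\boldsymbol I+q'(e^Tw)\,we^T\Big).$$
For fixed $a$, the field $w\mapsto\boldsymbol K_e(w)a$ leaves $e^Tw$ unchanged. It rescales and shifts $\boldsymbol P_ew$ by amounts that depend only on $e^Tw$, as a coupling layer does.

**Lemma 1.** If $e$ is uniform on the unit sphere, then $\mathbb E\,\boldsymbol K_e(w)=\gamma_\omega(w)\boldsymbol I$.

*Proof.* Fourier inversion in polar coordinates gives $\mathbb E\,q(e^Tw)=\gamma_\omega(w)$. The divergence theorem on the sphere gives $(m-1)\mathbb E[f(e)e]=\mathbb E[\boldsymbol P_e\nabla f(e)]$. Taking $f(e)=q(e^Tw)\,e^Ta$, we find
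$$(m-1)\,\mathbb E[q(e^Tw)\,ee^Ta]=\mathbb E\big[q(e^Tw)\boldsymbol P_ea+q'(e^Tw)(e^Ta)\boldsymbol P_ew\big].$$
Divide by $m-1$ and add $\mathbb E[q(e^Tw)\boldsymbol P_ea]$ to both sides. ∎

### 3.2 Random Coupling Flows

Partition $[d]$ into blocks $J$ with $2\le|J|\le b$. We take $b=3$, except in Corollary 1, where $b=d$ and constants may depend on $d$. Fix a small $\omega>0$, and put
$$R=\omega^{-2},\qquad \phi=\omega^6.$$

We first truncate the velocity field, using two smooth functions.

- The odd function $\tau:\mathbb R\to[-2/\omega,2/\omega]$ equals the identity on $[-1/\omega,1/\omega]$, with $0\le\tau'\le1$ and $|\tau''|\le C$.
- The function $\chi:[0,\infty)\to[0,1]$ equals $1$ on $[0,R/2]$ and $0$ on $[R,\infty)$, with $|\chi'|\le C/R$ and $|\chi''|\le C$.

Applying $\tau$ entrywise, set
$$U_t(x)_J=\chi(\|x_J\|)\,\tau(F_t(x)_J).$$

**Definition 2.** Make the following independent draws. Put each block in a set $S$ with probability $\phi$. For each block, draw a uniform unit vector $e_J\in\mathbb R^J$ and a uniform point $\zeta_J$ in the centered ball of radius $R$, whose volume we call $v_J$. Draw $\xi\sim\gamma$. The *masked input* and the *random coupling field* are
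$$y(x)_J=\begin{cases}\zeta_J,&J\in S,\\ x_J+\omega\xi_J,&J\notin S,\end{cases}\qquad 
G_t(x)_J=\frac{v_J\mathbf 1_{J\in S}}{\phi}\,\boldsymbol K_{e_J}(x_J-\zeta_J)\,U_t(y(x))_J .$$

The velocity is evaluated at $y(x)$, which does not depend on the selected blocks of $x$. The kernel restores, on average, the dependence of each block on itself.

Let $h=1/N$. For $k=0,\dots,N-1$, let $G^k$ be an independent copy of $G_t$, with $t$ uniform in $[kh,(k+1)h]$. Our flow is $T(x)=Z_N$, where
$$Z_0=x,\qquad Z_{k+1}=Z_k+hG^k(Z_k).\tag{2}$$
The random draws are made once and become the parameters of a deterministic network.

**Lemma 2.** Let $\boldsymbol\Pi$ be the projection onto the unselected blocks. Then $\bar G_t=\mathbb E\,G_t$ satisfies
$$\bar G_t(x)=\frac{\mathbb E[\boldsymbol\Pi\,U_t(y(x))]}{1-\phi},\qquad 
\nabla\bar G_t(x)=\frac{\mathbb E[\boldsymbol\Pi\,\nabla U_t(y(x))\,\boldsymbol\Pi]}{1-\phi}.\tag{3}$$
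For small $h$, each step of (2) is a composition of at most $C/\omega$ coupling layers. One of them evaluates $F$ once and performs $O(d)$ further scalar operations. The others are linear.

The large weight $1/\phi$ does not appear in (3). The mean field therefore has almost the same Lipschitz bound as $F_t$, in every dimension.

## 4 Theoretical Analysis of Random Coupling Flows

After listing our assumptions, we state the simulation theorem and apply it to log-concave targets. We then give lower bounds and compare with earlier results.

### 4.1 Core Assumptions

A single parameter $A\ge2$ bounds the regularity of the continuous flow.

**Assumption 1.** The maps $F_t(x)$ and $\nabla F_t(x)$ are jointly continuous. For all $t,x,x'$,
$$\|\nabla F_t(x)\|\le\ell(t)\le A,\qquad\|\nabla F_t(x)-\nabla F_t(x')\|_F\le A\|x-x'\|.$$
Moreover, $\Lambda=\int_0^1\ell$ satisfies $e^\Lambda\le A$.

For example, a network $\boldsymbol W_2\sigma(\boldsymbol W_1x)$ satisfies this with $A$ depending only on the spectral norms of the weights and on bounds for $\sigma'$ and $\sigma''$. The second assumption says that a typical coordinate has bounded position and speed.

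**Assumption 2.** For $X\sim\mu$, $X_t=\Phi_t(X)$ and all $t$,
$$\mathbb E\|X_t\|_4^4\le A^4d,\qquad\mathbb E\|F_t(X_t)\|_4^4\le A^4d.$$

We do not assume that $p_\Phi=\mu$.

### 4.2 Simulation of Continuous Flows

**Theorem 1.** Suppose Assumptions 1 and 2 hold. Let $\epsilon\in(0,\frac12]$, $\eta\in[0,\frac12]$ and $r\ge1$. There is a coupling flow $T$ on $\mathbb R^d$ of depth
$$L\le(Ar/\epsilon)^C\min\{\log(d/\eta),\ d\log d\}$$
with the following properties.

1. $\mathbb E_\mu|\log p_T-\log p_\Phi|\le\epsilon d$ and $\mathbb E_\mu\|T-\Phi\|^2\le\epsilon^2d$.
2. $T$ is $e^{\Lambda+\epsilon}$-conditioned on $Q_r$, outside a set of $\mu$-measure at most $\eta$. This set is empty if $\eta=0$.
3. Each layer evaluates $F$ at most once.

In particular, $\mathsf{KL}(\mu\|p_T)\le\mathsf{KL}(\mu\|p_\Phi)+\epsilon d$. The expectations are over all of $\mathbb R^d$, and only the conditioning is restricted to a cube. The proof is in Appendix A.2.

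### 4.3 Approximation of Target Distributions

Consider $\mu\propto e^{-V}$ with $V\in C^2$ strongly convex and smooth, with condition number $\kappa$. After a translation and a scalar rescaling,
$$\mathbb E_\mu X=0,\qquad\kappa^{-1/2}\boldsymbol I\preceq\nabla^2V\preceq\kappa^{1/2}\boldsymbol I.\tag{4}$$

**Theorem 2.** Let $\mu$ satisfy (4), and let $\epsilon,\eta,r$ be as in Theorem 1. There is a coupling flow $T$ on $\mathbb R^d$ of depth
$$L\le(\kappa r/\epsilon)^C\min\{\log(d/\eta),\ d\log d\}$$
with $\mathsf{KL}(\mu\|p_T)\le\epsilon d$. It is $e^\epsilon\kappa^{1/4}$-conditioned on $Q_r$, outside a set of $\mu$-measure at most $\eta$ that is empty if $\eta=0$.

Two choices of parameters are of particular interest.

- Take $\eta=0$ and replace $\epsilon$ by $\epsilon/d$. Depth $(\kappa rd/\epsilon)^C$ gives total KL error $\epsilon$, with condition number at most $e^{2\epsilon}\sqrt\kappa$ on the whole cube.
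- Since $\mu(Q_r^c)\le2d\exp(-r^2/(2\sqrt\kappa))$, depth $(\kappa\log(d/\eta)/\epsilon)^C$ gives error $\epsilon$ per dimension. The same conditioning then holds on a set of $\mu$-measure at least $1-2\eta$.

If depth is not a concern, two fixed masks are enough, and KL approximation extends well beyond log-concavity.

**Corollary 1.** Fix $\emptyset\ne I\subsetneq[d]$ and allow only the masks $I$ and $I^c$. Apart from their depth bounds, Theorems 1 and 2 still hold. Moreover, $\inf_T\mathsf{KL}(\mu\|p_T)=0$ for every $\mu$ with a finite fourth moment and $\mathsf{KL}(\mu\|\gamma)<\infty$.

### 4.4 Lower Bounds

The range of singular values in Theorem 2 cannot be narrowed, whatever the architecture.

**Proposition 1.** Let $\mu=N(0,\operatorname{diag}(\kappa^{1/2},\kappa^{-1/2},1,\dots,1))$. Let $T^{(n)}$ be orientation-preserving diffeomorphisms of $\mathbb R^d$ with $\mathsf{KL}(\mu\|p_{T^{(n)}})\to0$. Suppose that the singular values of $\nabla T^{(n)}$ lie in $[\lambda_-,\lambda_+]\subset(0,\infty)$ on $Q_n$. Then $\lambda_-\le\kappa^{-1/4}$ and $\lambda_+\ge\kappa^{1/4}$.

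The next result shows that Theorem 1, with $\eta=0$, cannot have subpolynomial dependence on $1/\epsilon$.

**Theorem 3.** Let $d=2$ and $\lambda\ge1$. For all sufficiently small $\epsilon$, there is a field $F$ such that $F$ and $\mu=p_\Phi$ satisfy Assumptions 1 and 2 with an absolute constant $A$, and the following holds. Every coupling flow that is $\lambda$-conditioned on $Q_3$ and has $\mathsf{KL}(\mu\|p_T)\le\epsilon$ has depth at least $c(\lambda)\epsilon^{-1/6}$.

### 4.5 Discussion

Table 1 compares the guarantees for targets satisfying (4).

| | Padding | Error | Condition number | Depth |
|---|---|---|---|---|
| Koehler et al. [15] | none | Wasserstein | diverges as $\epsilon\to0$ | 3 |
| Lee et al. [17] | $d$ coordinates | Wasserstein | $\kappa^{O(1)}$ on a compact set | no bound |
| Draxler et al. [9] | none | one-block improvement | no end-to-end bound | no bound |
| Theorem 2, $\eta=0$ | none | $\mathsf{KL}\le\epsilon$ | $e^{2\epsilon}\sqrt\kappa$ on $Q_r$ | $\operatorname{poly}(\kappa,r,d,1/\epsilon)$ |
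| Theorem 2, $\eta>0$ | none | $\mathsf{KL}\le\epsilon d$ | $e^{2\epsilon}\sqrt\kappa$ on mass $1-2\eta$ | $\operatorname{poly}(\kappa,\log(d/\eta),1/\epsilon)$ |

*Table 1. In the last two rows, the conditioning bound holds for every subnetwork.*

The fourth row is the direct comparison with [17]. The fifth has weaker guarantees on both error and conditioning, in exchange for exponentially better dependence on $d$. Its error is in the per-dimension units in which likelihoods are usually reported.

## 5 Discussion

Affine coupling flows can match regular continuous flows in likelihood and in the Grönwall conditioning bound, at polynomial cost and without padding. These results concern representation. They do not show that training finds such a flow, and the exponent $C$ in our proof is far too large for practice. In Theorem 2 each nonlinear layer evaluates the score of a noised version of $\mu$, and we do not bound the size of a network computing that score.

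Our depth bounds also use unbalanced masks, since a nonlinear layer updates only a small fraction of the coordinates. For two fixed balanced masks we prove universality with the same conditioning, but polynomial depth remains open. So does the optimal exponent of $1/\epsilon$. In particular, the targets in Theorem 3 need not be log-concave.

## Appendix A: Supplementary Proofs

### A.1 Proof of Lemma 2

Fix a block $J$. Average over $e_J$ using Lemma 1, and then over $\zeta_J$ and the selection of $J$. Since $U_t(y)_J=0$ when $\|y_J\|\ge R$,
$$\mathbb E\,G_t(x)_J=\mathbb E\int_{\mathbb R^J}\gamma_\omega(x_J-\zeta)\,U_t\big(\zeta,y(x)_{J^c}\big)_J\,d\zeta=\mathbb E\big[U_t(y(x))_J\mid J\notin S\big].$$
This is the first formula in (3). The second follows from $\nabla y=\boldsymbol\Pi$.

The map $x\mapsto x+hG_t(x)$ fixes the unselected blocks and the numbers $e_J^Tx_J$. For $J\in S$, it multiplies $\boldsymbol P_{e_J}x_J$ by $1+h\sigma_J$ and adds a shift, where
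$$\sigma_J=\frac{v_J}{\phi(|J|-1)}\,q'\big(e_J^T(x_J-\zeta_J)\big)\,e_J^TU_t(y(x))_J .$$
Both $\sigma_J$ and the shift depend only on the fixed quantities, and $\sigma_J$ is bounded. Let $\boldsymbol O$ be a block-diagonal rotation taking each $e_J$ to a coordinate axis. When $h\sup|\sigma_J|<1$, the step is a coupling layer conjugated by $\boldsymbol O$.

We can take $\boldsymbol O$ to consist of at most $b-1$ rounds of coordinate-plane rotations, performed in parallel across blocks. Split each round into $\lceil\pi/\omega\rceil$ rotations with angles $|\theta|\le\omega$, and use
$$\begin{pmatrix}\cos\theta&-\sin\theta\\ \sin\theta&\cos\theta\end{pmatrix}=
\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}
\begin{pmatrix}1&0\\ \sin\theta&1\end{pmatrix}
\begin{pmatrix}1&-\tan\frac\theta2\\0&1\end{pmatrix}.\tag{5}$$
Each parallel shear is a coupling layer within $\omega$ of $\boldsymbol I$ in spectral norm. The same applies to $\boldsymbol O^T$. ∎

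### A.2 Proof of Theorem 1

Set $\omega=c\epsilon/A^4$ with $c$ sufficiently small, and write $\|x\|_*=\max_J\|x_J\|$. We start with bounds that hold for every draw.

**Lemma 3.** With $K_0=CA^2\omega^{-3b-12}$,
$$|\sigma_J|\le K_0,\qquad\|G_t(x)_J\|\le K_0(1+\|x_J\|),\qquad\|\nabla G_t(x)\|\le K_0(1+\|x\|_*).$$
On $\{\|x\|_*\le\rho\}$, the Jacobian $\nabla G_t$ is $K_0(1+\rho)$-Lipschitz in spectral norm. Furthermore,
$$\|\bar G_t\|_*\le2\sqrt b/\omega,\qquad\|\nabla\bar G_t\|\le\ell(t)+CA\omega.\tag{6}$$

*Proof.* We have
$$\nabla U_t=\boldsymbol D_1\nabla F_t+\boldsymbol D_2.\tag{7}$$
Here $\boldsymbol D_1$ is diagonal with entries $\chi\tau'\in[0,1]$. The matrix $\boldsymbol D_2$ comes from differentiating $\chi$. It is block diagonal, with norm at most $C/(R\omega)=C\omega$. Hence $\|\nabla U_t\|\le\ell(t)+C\omega$, and (6) follows from (3). Formula (7) also shows that $\nabla U_t$ is $CA^2/\omega$-Lipschitz.

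Write $G_t(x)=\boldsymbol M(x)U_t(y(x))$, where $\boldsymbol M$ is block diagonal and its block $\boldsymbol M_J$ depends only on $x_J$. We have $v_J/\phi\le C\omega^{-2b-6}$, $\|\zeta_J\|\le\omega^{-2}$, and $|q^{(j)}|\le C\omega^{-b-3}$ for $j\le3$. So $\boldsymbol M_J$ and its first two derivatives are bounded by $C\omega^{-3b-11}(1+\|x_J\|)$.

The Jacobian $\nabla G_t$ is $\boldsymbol M\nabla U_t(y)\boldsymbol\Pi$ plus a block-diagonal matrix whose blocks are $w\mapsto(\partial_w\boldsymbol M_J)U_t(y)_J$. The norm of a block-diagonal matrix is the largest norm of a block. Since $\|U_t\|_*\le C/\omega$, the product rule gives the remaining bounds. ∎

For a failure probability $\delta\in(0,\frac14]$ to be chosen later, set
$$\rho=\sqrt b\,(r+2/\omega+1),\qquad K=K_0(2+\rho),$$
$$g=\lceil K^2/\omega\rceil,\qquad M=\lceil32K^2\omega^{-2}\log(4dg/\delta)\rceil,\qquad N=gM.$$
Then $hK^2\le\omega^2/32$. We write $\mathbb E_k$ for expectation given the input and $G^0,\dots,G^{k-1}$.

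**Lemma 4 (accuracy).** With expectations over both $X\sim\mu$ and the network,
$$\|T(X)-\Phi(X)\|_{L^2}\le CA^3\omega\sqrt d,\qquad\mathbb E|\log p_T(X)-\log p_\Phi(X)|\le CA^4\omega d.$$

*Proof.* Assumption 2 implies that $X_t$ and $F_t(X_t)$ have $L^2$ norm at most $A\sqrt d$.

*Step 1: the bias of the field.* Let $\mathcal B_t(x)$ be the set of coordinates $i$ such that $|F_t(x)_i|>1/(2\omega)$, or the block $J\ni i$ has $\|x_J\|>R/4$. Markov's inequality gives $\mathbb E|\mathcal B_t(X_t)|\le CA^4\omega^4d$. Outside $\mathcal B_t(x)$, the coordinates of $U_t(x)$ and $F_t(x)$ agree. Inside it, they differ by at most $|F_t(x)_i|$. By Cauchy–Schwarz,
$$\mathbb E\|U_t(X_t)-F_t(X_t)\|^2\le(A^4d)^{1/2}(CA^4\omega^4d)^{1/2}\le CA^4\omega^2d.$$

For fixed $x$,
$$\mathbb E\|y(x)-x\|^2\le\omega^2d+2\phi(\|x\|^2+R^2d)\le3\omega^2(d+\|x\|^2).\tag{8}$$
We also have
$$\mathbb E\Big|\frac{\boldsymbol\Pi_{ii}}{1-\phi}-1\Big|=2\phi.\tag{9}$$
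Thus (3) gives $\|\bar G_t(x)-U_t(x)\|\le4\phi\sqrt d/\omega+CA\,\mathbb E\|y(x)-x\|$. Combining these bounds,
$$\|\bar G_t(X_t)-F_t(X_t)\|_{L^2}\le CA^2\omega\sqrt d.\tag{10}$$

*Step 2: the trajectory.* Start (2) at $X$. Put $\Delta_k=Z_k-X_{kh}$ and $E_k=\|\Delta_k\|_{L^2}$. Let $\ell_k$ be the integral of the Lipschitz bound in (6) over $[kh,(k+1)h]$. For $t$ in this interval, $\|Z_k-X_t\|_{L^2}\le E_k+hA\sqrt d$. Since
$$\mathbb E_k\Delta_{k+1}=\Delta_k+\int_{kh}^{(k+1)h}\big(\bar G_t(Z_k)-F_t(X_t)\big)\,dt,$$
(6) and (10) give
$$\|\mathbb E_k\Delta_{k+1}\|_{L^2}\le e^{\ell_k}E_k+ChA^2\omega\sqrt d.$$
By Lemma 3, the expected conditional variance is at most
$$h^2\,\mathbb E\|G^k(Z_k)\|^2\le2h^2K_0^2(d+\mathbb E\|Z_k\|^2)\le h\omega^2(A^2d+E_k^2).$$
Using $(u+v)^2\le(1+h)u^2+2v^2/h$, we obtain
$$E_{k+1}^2\le e^{2\ell_k+2h}E_k^2+ChA^4\omega^2d.$$
Now $E_0=0$, $\sum_k\ell_k\le\Lambda+1$ and $e^\Lambda\le A$. Therefore $E_k\le CA^3\omega\sqrt d$ for all $k$, which proves the first claim. With (8), it also gives
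$$\|y(Z_k)-X_t\|_{L^2}\le CA^3\omega\sqrt d,\qquad t\in[kh,(k+1)h].\tag{11}$$

*Step 3: the divergence.* By (3) and (9),
$$|\operatorname{div}\bar G_t(z)-\mathbb E(\operatorname{div}U_t)(y(z))|\le CA\phi d.$$
Now fix points $x$ and $y$. Suppose that $i\notin\mathcal B_t(x)$ and that the $i$th entry of $\boldsymbol D_1(y)$ is not $1$. Then $|F_t(y)_i-F_t(x)_i|>1/(2\omega)$, or the block of $i$ has $\|y_J-x_J\|>R/4$. There are at most $CA^2\omega^2\|y-x\|^2$ such coordinates. Assumption 1 makes $\operatorname{div}F_t$ an $A\sqrt d$-Lipschitz function, so (7) yields
$$|\operatorname{div}U_t(y)-\operatorname{div}F_t(x)|\le C\omega d+A|\mathcal B_t(x)|+CA^3\omega^2\|y-x\|^2+A\sqrt d\,\|y-x\|.$$
Take $x=X_t$ and $y=y(Z_k)$. By (11) and $\omega\le A^{-4}$,
$$\mathbb E|\operatorname{div}\bar G_t(Z_k)-\operatorname{div}F_t(X_t)|\le CA^4\omega d.\tag{12}$$

*Step 4: the likelihood.* The log-determinant of step $k$ is $\sum_{J\in S}(|J|-1)\log(1+h\sigma_J)$, while $\operatorname{div}G^k=\sum_{J\in S}(|J|-1)\sigma_J$. Hence
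$$\Big|\log\det\nabla T(X)-h\sum_k\operatorname{div}G^k(Z_k)\Big|\le dhK_0^2\le\omega d.$$
Since $|\operatorname{div}G^k|\le dK_0$, the martingale
$$h\sum_k\operatorname{div}G^k(Z_k)-\sum_k\int_{kh}^{(k+1)h}\operatorname{div}\bar G_t(Z_k)\,dt$$
has $L^2$ norm at most $\sqrt h\,dK_0\le\omega d$. Finally,
$$\mathbb E\big|\|T(X)\|^2-\|\Phi(X)\|^2\big|\le E_N(2A\sqrt d+E_N)\le CA^4\omega d.$$
These three estimates, together with (1) and (12), prove the second claim. ∎

For the conditioning we use the matrix Azuma inequality [24, Theorem 7.1, applied to Hermitian dilations]. It states that a sum of $M$ martingale differences in $\mathbb R^{d\times d}$, each of norm at most $a$, has norm at least $u$ with probability at most $2d\exp(-u^2/(8Ma^2))$.

Divide the steps into $g$ consecutive *epochs* of $M$ steps. Let $\Lambda_j$ be the integral of $\ell$ over epoch $j$, and put $\boldsymbol H_k=\nabla G^k(Z_k)$.

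**Lemma 5 (conditioning).** For each fixed $x\in Q_r$, with probability at least $1-\delta$, the flow is $e^{\Lambda+CA\omega}$-conditioned at every point within distance $\omega e^{-K}/K$ of $x$.

*Proof.* Let $\mathbf 1_k$ be the indicator that $\|Z_j\|_*\le\rho$ for all $j\le k$. Each coordinate of
$$h\mathbf 1_k\big(G^k(Z_k)-\mathbb E_kG^k(Z_k)\big)$$
is a martingale difference bounded by $2hK$. By the maximal Azuma inequality, all partial sums of all coordinates lie in $[-1,1]$, except with probability $2d\exp(-N/(8K^2))$. On this event, (6) and induction give $\|Z_k\|_*\le\rho$ for every $k$.

The martingale differences $\mathbf 1_k(\boldsymbol H_k-\mathbb E_k\boldsymbol H_k)$ have norm at most $2K$. Their sum over each epoch has norm at most $\omega M$, except with total probability $2dg\exp(-\omega^2M/(32K^2))$. The two failure probabilities add to at most $\delta$. When neither failure occurs, (6) gives
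$$\|\boldsymbol H_k\|\le K\ \text{ for all }k,\qquad\Big\|h\sum_{k\in\text{epoch }j}\boldsymbol H_k\Big\|\le\Lambda_j+\frac{CA\omega}g\ \text{ for all }j.\tag{13}$$

Now let $\|x'-x\|\le\omega e^{-K}/K$, with trajectory $Z_k'$. On the convex set $\{\|z\|_*\le\rho+1\}$, both $G^k$ and $\nabla G^k$ are $K$-Lipschitz. By induction, $Z_k'$ stays in this set and
$$\|Z_k'-Z_k\|\le(1+hK)^k\|x'-x\|\le\omega/K.$$
Each $\boldsymbol H_k$ therefore changes by at most $\omega$, and (13) holds at $x'$ with a larger $C$.

It remains to deduce the conditioning from (13). The product of the matrices $\boldsymbol I+h\boldsymbol H_k$ over an epoch equals $\boldsymbol I+h\sum\boldsymbol H_k$ plus a remainder of norm at most
$$e^{K/g}-1-K/g\le K^2/g^2\le\omega/g.$$
So the product is within $a_j=\Lambda_j+CA\omega/g\le\frac12$ of $\boldsymbol I$, and its singular values lie in $[e^{-a_j-a_j^2},e^{a_j}]$. We have $\sum_ja_j\le\Lambda+CA\omega$ and $\sum_ja_j^2\le CA^2/g\le C\omega$. A product over part of an epoch is within $e^{K/g}-1\le2\omega$ of $\boldsymbol I$. Thus every run of consecutive steps has singular values between $e^{-\Lambda-CA\omega}$ and $e^{\Lambda+CA\omega}$.

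The Jacobian of any subnetwork is that of such a run, possibly empty, multiplied at each end by an orthogonal matrix and at most two shears from (5). These factors change singular values by at most a factor $e^{C\omega}$. ∎

*Proof of Theorem 1.* By Lemma 4 and Markov's inequality, each bound in part 1 fails with probability at most $1/4$, provided the constant in $\omega$ is small enough.

Suppose first that $\log(d/\eta)\le d\log d$, and take $\delta=\eta/4$. By Lemma 5, Fubini's theorem and Markov's inequality, part 2 fails with probability at most $1/4$.

Otherwise, choose an $(\omega e^{-K}/K)$-net $\mathcal N\subset Q_r$ with $\log|\mathcal N|\le Cd(K+\log d)$, and take $\delta=1/(4|\mathcal N|)$. With probability at least $3/4$, Lemma 5 applies at every net point and hence covers all of $Q_r$.

In either case some network satisfies parts 1 and 2. Lemma 2 gives part 3 and bounds the depth by $CN/\omega\le(Ar/\epsilon)^C\log(d/\delta)$. Since $K\le(Ar/\epsilon)^C$, this is the stated bound. ∎

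### A.3 Proof of Theorem 2

We use standard facts about a density $e^{-W}$ with $\alpha_1\boldsymbol I\preceq\nabla^2W\preceq\alpha_2\boldsymbol I$. It satisfies the Poincaré inequality $\operatorname{Var}f\le\alpha_1^{-1}\mathbb E\|\nabla f\|^2$ [2]. By this and the Cramér–Rao inequality, its covariance lies between $\alpha_2^{-1}\boldsymbol I$ and $\alpha_1^{-1}\boldsymbol I$.

*The heat flow.* Put $\beta=\sqrt\kappa$. Let $e^{-V_s}$ be the density of $Y_s=X+\sqrt s\,\xi$, where $X\sim\mu$ and $\xi\sim\gamma$ are independent. The potential of $X$ given $Y_s=y$ has Hessian between $(\beta^{-1}+s^{-1})\boldsymbol I$ and $(\beta+s^{-1})\boldsymbol I$. From $\nabla^2V_s(y)=\boldsymbol I/s-\operatorname{Cov}(X\mid y)/s^2$ we get
$$l_s\boldsymbol I\preceq\nabla^2V_s\preceq u_s\boldsymbol I,\qquad l_s=\frac1{s+\beta},\quad u_s=\frac1{s+1/\beta}.\tag{14}$$

Next we bound the third derivative, estimating a third moment through the variance of a quadratic expression as in [10]. All expectations in this paragraph are conditional on $Y_s=y$. Let $\tilde X$ and $\tilde P$ be the centered versions of $X$ and $\nabla V(X)$. Differentiate $\nabla V_s(y)=\mathbb E\nabla V(X)$ twice. For a unit vector $w$ and a matrix with $\|\boldsymbol B\|_F=1$, this gives
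$$\langle\boldsymbol B,\partial_w\nabla^2V_s(y)\rangle=s^{-2}\operatorname{Cov}(\tilde P^T\boldsymbol B\tilde X,\ w^TX).$$
The conditional Poincaré constant is at most $s$. Hence $\operatorname{Var}(w^TX)\le s$, $\mathbb E\|\boldsymbol B\tilde X\|^2\le s$ and $\mathbb E\|\boldsymbol B^T\tilde P\|^2\le\beta^2s$. One more application gives
$$\operatorname{Var}(\tilde P^T\boldsymbol B\tilde X)\le s\,\mathbb E\|\nabla^2V(X)\boldsymbol B\tilde X+\boldsymbol B^T\tilde P\|^2\le4\beta^2s^2.$$
By Cauchy–Schwarz,
$$\|\partial_w\nabla^2V_s\|_F\le2\beta/\sqrt s.\tag{15}$$

*The velocity field.* Let $c_s=((s+\beta)(s+1/\beta))^{1/4}$, and let $\mu_s$ be the law of $Y_s/c_s$. Then $\mu_0=\mu$. The heat equation shows that $\mu_s$ solves the continuity equation with velocity
$$W_s(x)=\frac{\nabla V_s(c_sx)}{2c_s}-\frac{l_s+u_s}4\,x.$$
By (14), $\|\nabla W_s\|\le(u_s-l_s)/4$. Also $\mathbb E_{\mu_s}W_s=0$, so $W_s$ stays locally bounded as $s\to0$.

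Set $s_1=2\beta/\epsilon$ and $F_t=2s_1t\,W_{s_1t^2}$, with $F_0=0$. This field and its Jacobian are continuous. Uniqueness for the continuity equation with a Lipschitz field gives $X_t\sim\mu_{s_1t^2}$. We may take $\ell(t)\le s_1\beta$, with
$$\Lambda\le\frac14\int_0^\infty(u_s-l_s)\,ds=\frac14\log\kappa.$$
By (15), $\nabla F_t$ is $2\beta c_{s_1}\sqrt{s_1}$-Lipschitz in Frobenius norm.

By (14), $\mu_s$ has Poincaré constant at most $(s+\beta)/c_s^2\le\beta$. For a centered $a$-Lipschitz function $f$, applying this inequality to $f$ and $f^2$ gives $\mathbb Ef^4\le5\beta^2a^4$. This covers each coordinate of $X_t$ and of $F_t(X_t)$. Both assumptions therefore hold with $A\le(\kappa/\epsilon)^C$.

*The error.* Let $\vartheta=s_1/c_{s_1}^2$, which lies in $[s_1/(s_1+\beta),1]$. The KL divergence is convex and invariant under bijections, so
$$\mathsf{KL}(\mu\|p_\Phi)=\mathsf{KL}(\mu_{s_1}\|\gamma)\le\frac{\mathbb E\|X\|^2}{2c_{s_1}^2}+\frac d2(\vartheta-1-\log\vartheta)\le\frac{\beta d}{s_1}=\frac{\epsilon d}2.$$
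Apply Theorem 1 with accuracy $\epsilon/2$. ∎

### A.4 Proof of Corollary 1

Use the single block $J=[d]$, so that constants depend on $d$. When this block is selected, $U_t(y(x))$ is a constant vector. In a rotated frame, the step has the form
$$(u,v_2,\dots,v_d)\mapsto\Big(u,\ \big((1+h\sigma(u))v_i+h\mathsf t_i(u)\big)_{i\ge2}\Big).$$
This is a composition of $d-1$ maps, each updating one $v_i$ using only $u$. Conjugate each by a rotation that places the $u$-axis in $I^c$ and the $v_i$-axis in $I$. It then becomes a layer with mask $I$.

Every rotation is a product of coordinate-plane rotations. A rotation in a plane with both axes on one side of the partition is conjugate, by a quarter turn across the partition, to a rotation in a plane with one axis on each side. Thus (5) implements every rotation with masks $I$ and $I^c$.

A subnetwork may now begin or end inside a step. In the rotated frame, the Jacobian of a partial step is $\boldsymbol I$ plus some rows of $h\boldsymbol H_k$, so it is within $hK\le\omega$ of $\boldsymbol I$. The proof of Theorem 1 is otherwise unchanged, and Theorem 2 follows as before.

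For the last claim, take $f\in C_c^\infty$ and put $w=e^f/\mathbb E_\gamma e^f$. Then
$$\mathsf{KL}(\mu\|w\gamma)=\mathsf{KL}(\mu\|\gamma)-\big(\mathbb E_\mu f-\log\mathbb E_\gamma e^f\big).$$
By the Donsker–Varadhan formula, a suitable $f$ makes this arbitrarily small. Define
$$\mathcal P_tw(x)=\mathbb E\,w\big((1-t)x+\sqrt{2t-t^2}\,\xi\big),\qquad F_t=-\frac{\mathcal P_t\nabla w}{\mathcal P_tw}.$$
This is a time change of the Ornstein–Uhlenbeck flow, and it transports $w\gamma$ along $(\mathcal P_tw)\gamma$ to $\gamma$. Hence $p_\Phi=w\gamma$. The function $w$ is bounded above and below and has bounded derivatives, so $F_t$ and its first two derivatives are bounded. Both assumptions hold for some finite $A$, and the first part of the corollary applies. ∎

### A.5 Proof of Proposition 1

We use the following fact here and in the next proof. Let $T$ be a diffeomorphism of $\mathbb R^d$ whose singular values are at least $a$ on the ball $B(x,\varrho)$. Then
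$$T(B(x,\varrho))\supset B(T(x),a\varrho).\tag{16}$$
Indeed, the preimage of a segment starting at $T(x)$ cannot leave $B(x,\varrho)$ before the segment has length $a\varrho$.

By Pinsker's inequality, $T^{(n)}_\#\mu\to\gamma$ in total variation. The Gaussian mass of $B(T^{(n)}(0),\lambda_+)$ is therefore bounded below for large $n$, so $T^{(n)}(0)$ stays bounded. By (16), the inverses are $1/\lambda_-$-Lipschitz on balls that exhaust $\mathbb R^d$. The Arzelà–Ascoli theorem gives a limiting homeomorphism $T$ with $T_\#\mu=\gamma$ and
$$\lambda_-\|x-x'\|\le\|T(x)-T(x')\|\le\lambda_+\|x-x'\|.$$
It follows that
$$\gamma(B(T(x),\lambda_-))\le\mu(B(x,1))\le\gamma(B(T(x),\lambda_+)).$$
Take logarithms and send $x$ to infinity along a coordinate axis. The ratio $\|T(x)\|/\|x\|$ tends to $\kappa^{-1/4}$ along the first axis and to $\kappa^{1/4}$ along the second. Both limits lie in $[\lambda_-,\lambda_+]$. ∎

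### A.6 Proof of Theorem 3

*A family of targets.* Let $\omega=1/k$, and tile $[0,1]^2$ by $k^2$ squares with lower left corners $a_i$. Fix a nonzero $\psi\in C_c^\infty((0,1)^2)$. For each choice of signs, define
$$F(x)=\Big(\omega^2\sum_i\pm\,\psi\big((x-a_i)/\omega\big),\ 0\Big).$$
Then $\|F\|\le C\omega^2$, $\|\nabla F\|\le C\omega$, and the second derivatives are bounded by $C$. By (1),
$$p_\Phi=\gamma\cdot\big(1+\operatorname{div}F+O(\omega^2)\big),$$
with $p_\Phi=\gamma$ outside the unit square. Both assumptions hold with an absolute $A$.

The Varshamov–Gilbert bound gives $\exp(ck^2)$ sign patterns at pairwise Hamming distance at least $k^2/8$. For large $k$, their densities are $c_0\omega$-separated in $L^1([0,1]^2)$, for an absolute $c_0>0$. Choose $k\asymp\epsilon^{-1/2}$ with $\sqrt{2\epsilon}\le c_0\omega/4$.

Suppose that each target has a flow as in the statement, of depth at most $L$. By adding identity layers, we may assume depth exactly $L$. Pinsker's inequality shows that the model densities are $c_0\omega/2$-separated. We now count how many such densities there can be. From here on, constants may depend on $\lambda$.

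*The layers are Lipschitz.* Translating the hidden states, we may write $T=z+T_L\circ\dots\circ T_1$ with $T_l(0)=0$ for every $l$. Since $p_T$ gives the unit square mass at least $c$, we have $\|z\|\le C$. Put $T_{\le l}=T_l\circ\dots\circ T_1$. Then $T_{\le l}(Q_3)\subset B(0,5\lambda)$. By (16), this image contains the $1/\lambda$-neighborhood of $T_{\le l}(Q_2)$.

Up to the order of the coordinates, layer $l$ is $(u,v)\mapsto(u,\mathsf s(u)v+\mathsf t(u))$. Let $\mathcal U_l$ be the projection of $T_{\le l-1}(Q_2)$ on the $u$-axis, which is an interval containing $0$. For $u\in\mathcal U_l$, the conditioning of this layer gives $\mathsf s(u)\in[1/\lambda,\lambda]$. It also gives
$$|\mathsf s'(u)v+\mathsf t'(u)|\le\lambda$$
for all $v$ in a subinterval of $[-5\lambda,5\lambda]$ of length $2/\lambda$. Therefore $|\mathsf s'|,|\mathsf t'|\le C$ on $\mathcal U_l$. In addition, $\mathsf t(0)=0$.

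Extend $\mathsf s$ and $\mathsf t$ from $\mathcal U_l$ to $[-5\lambda,5\lambda]$ by their endpoint values. Uniformly bounded $C$-Lipschitz functions on this interval can be partitioned into $\exp(C/\delta)$ classes of sup-norm diameter $\delta$ [16]. Classify flows by their masks, by the classes of their extended functions, and by $z$ up to distance $\delta$. There are at most $\exp(CL/\delta)$ classes.

*Flows in one class have close densities.* Let $T$ and $\hat T$ belong to the same class, and suppose that $L\delta$ is sufficiently small. For $x\in Q_1$, put
$$\hat x_l=\hat T_{\le l}(x),\qquad w_l=T_{\le l}^{-1}(\hat x_l),$$
so that $w_0=x$. If $w_{l-1}\in Q_2$, both $l$th layers agree with their extensions at $\hat x_{l-1}$. Hence
$$\|T_{\le l}(w_{l-1})-\hat x_l\|=\|T_l(\hat x_{l-1})-\hat T_l(\hat x_{l-1})\|\le C\delta,$$
and (16) gives $\|w_l-w_{l-1}\|\le C\delta$. By induction, $\|w_l-x\|\le CL\delta\le1$ for all $l$.

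The hidden states of the two flows therefore differ by at most $CL\delta$, and so do the logarithms of their scale factors at each layer. Summing over layers gives
$$|\log p_T-\log p_{\hat T}|\le CL^2\delta\quad\text{on }Q_1.$$

Take $\delta=c\omega/L^2$ with $c$ small. Each class then contains at most one of the separated model densities, so $CL^3/\omega\ge c/\omega^2$. Thus some target in the family requires $L\ge c\,\omega^{-1/3}\ge c\,\epsilon^{-1/6}$. ∎
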